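# Poisson limits near the boundary of a convex body: a proof by convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Khmaladze and Weil (2008) obtained a limit theorem in locally total variation for Poisson processes which are magnified near the boundary of a convex body and whose normalized densities have one-sided $L^1$-limits there. Their proof rests on a two-sided Steiner formula from geometric measure theory. We give a short proof which uses instead the convexity of local parallel volumes and the Brunn–Minkowski inequality. The theorem requires the inner limit density to be integrable over the boundary, a property used but not assumed in the original paper. We show that it does not follow from the other assumptions and that, under them, it is necessary and sufficient.

**Keywords** Poisson point process · Convex body · Parallel volume · Normal cylinder · Total variation

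## 1 Introduction

Consider a convex body $K\subset\mathbb R^d$, $d\ge2$, and a Poisson process $\Psi_n$ with intensity $nc_-$ in $K$ and $nc_+$ outside. A shell of width $\varepsilon\sim1/n$ around $\partial K$ contains a bounded expected number of points. Record for each of them the nearest boundary point, the normal direction, and the signed distance from $\partial K$ in units of $\varepsilon$. This gives a point process on the *normal cylinder* $\mathbb R\times\mathrm{Nor}(K)$. The main result of Khmaladze and Weil (2008, Theorem 2) states that it converges in locally total variation to a Poisson process, also for much more general intensities.

The difficulty is that $\partial K$ need not be smooth, and that inner normals may collide arbitrarily close to it. Khmaladze and Weil deal with this through the two-sided Steiner formula of Hug et al. (2004), which extends a result of Sangwine-Yager (1994). That formula expresses Lebesgue measure through $d$ support measures and the interior reach function, and its proof involves generalized curvatures on the normal bundle. The resulting terms are then estimated separately inside and outside $K$. Einmahl and Khmaladze (2011) take their total variation statement from this proof, and Khmaladze and Weil (2014) use the same formula for more general sets. We know of no earlier proof which avoids it.

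We replace the formula by an inequality. Moving points outwards along their normals does not decrease volume. Consequently, the magnified Lebesgue measure lies above its limit outside $K$ and below it inside. The total variation distance between the two is then a difference of masses, and it equals
$$\frac{V(\varepsilon T)+V(-\varepsilon T)-2V(0)}{\varepsilon}$$
on the part of the cylinder with height in $[-T,T]$. Here $V(s)$ is the volume of the parallel body at signed distance $s$. By the Brunn–Minkowski inequality, this quantity is $O(\varepsilon)$. No curvature, reach function, area formula or coarea formula is needed.

Section 2 contains this argument, and Sect. 3 deduces the limit theorem. There we also make a necessary correction. The published statement omits an integrability condition on the inner limit density, and an example shows that it is false without this condition. We prove it in every case in which it is true. In Sect. 4, the same inequalities give the theorem of Khmaladze and Weil on unbounded perturbations of $K$, under their boundedness assumption and slightly weaker moment conditions.

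The ingredients have a long history. The study of parallel volumes by comparing shells along normals goes back to Kneser (1951) and Stachó (1976). The expansion property we use is that of monotone maps (Minty, 1962). The differentiability of $V$ and the concavity of $V^{1/d}$ on its support are classical; see Bol (1943), Hadwiger (1957) and the account in Richter and Saorín Gómez (2020, Sect. 2). Closest in spirit is the work of Rataj and Winter (2025, Remark 2.2 and Theorem 1.1). For compact sets and positive radii, they pass from differentiability of the total parallel volume to that of its local parts, and obtain weak convergence of parallel surface measures. Our contribution is to use an ordering of measures across $\partial K$, which gives convergence in total variation directly.

## 2 Normal coordinates and parallel volumes

Let $K$ be a compact convex set with interior points, and let $\mu_d$ be Lebesgue measure. Apart from basic measure theory and convexity, we use two textbook results.

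**(L)** A 1-Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ does not increase outer Lebesgue measure (Evans and Gariepy, 1992, Sects. 2.2 and 2.4).

**(BM)** Compact convex sets $L,M$ satisfy $\mu_d(L)\mu_d(M)\le\mu_d\big(\tfrac12(L+M)\big)^2$. This is the multiplicative Brunn–Minkowski inequality (see Schneider, 1993, Sect. 6.1).

The *normal bundle* $\mathrm{Nor}(K)$ is the set of pairs $(x,u)$ with $x\in\partial K$, $\|u\|=1$ and $\langle y-x,u\rangle\le0$ for all $y\in K$. Let $\delta(z)$ be the *signed distance* of $z$ from $\partial K$, negative in the interior of $K$. It is a 1-Lipschitz function, and
$$\langle z-x,u\rangle\le\delta(z),\qquad z\in\mathbb R^d,\quad (x,u)\in\mathrm{Nor}(K). \tag{1}$$
Indeed, the left side is the signed distance function of a half-space containing $K$, and enlarging a set can only decrease the signed distance.

If $z\notin\partial K$ and $x$ is a nearest boundary point, then $u=(z-x)/\delta(z)$ is an outer normal at $x$ and gives equality in (1). (For $z\in K$, note that a supporting hyperplane at $x$ is tangent to the ball around $z$ through $x$.) For $z\in\partial K$, equality holds with $x=z$. Thus $\delta$ is a maximum of affine functions, and so it is convex.

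Let $D$ be the set of points $z\notin\partial K$ with a unique nearest boundary point $p(z)$. For $z\in D$, put
$$u(z)=\frac{z-p(z)}{\delta(z)},\qquad \pi(z)=(p(z),u(z))\in\mathrm{Nor}(K).$$
The set $D$ is Borel, and $\pi$ is continuous on it. At a point with two nearest boundary points, the convex function $\delta$ has two subgradients. Such points form a null set, as does $\partial K$. Hence $\mu_d(\mathbb R^d\setminus D)=0$.

For a Borel set $A\subset\mathrm{Nor}(K)$, we define the *local parallel volume*
$$V_A(s)=\mu_d(\{z\in D:\delta(z)\le s,\ \pi(z)\in A\}),\qquad s\in\mathbb R.$$
Then $V(s)=V_{\mathrm{Nor}(K)}(s)$ is the volume of the parallel body $K_s=\{\delta\le s\}$.

**Lemma 1** *For every Borel set $A\subset\mathrm{Nor}(K)$, the function $V_A$ is convex on $\mathbb R$.*

*Proof* Fix $h>0$ and let $\varphi(z)=z+hu(z)$, $z\in D$. For $z,z'\in D$, (1) gives
$$\langle z'-z,u(z)\rangle\le\delta(z')-\delta(z).$$
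Interchanging $z$ and $z'$ and adding, we obtain $\langle z-z',u(z)-u(z')\rangle\ge0$. Therefore $\|\varphi(z)-\varphi(z')\|\ge\|z-z'\|$, so $\varphi$ has a 1-Lipschitz inverse on its image.

Next, $\delta(\varphi(z))=\delta(z)+h$. Here "$\ge$" follows from (1), and "$\le$" from the Lipschitz property of $\delta$. Since $\varphi(z)=p(z)+(\delta(z)+h)u(z)$, the point $p(z)$ is a nearest boundary point of $\varphi(z)$. Hence $\pi(\varphi(z))=\pi(z)$ whenever $\varphi(z)\in D$.

Thus $\varphi$ maps the shell $E_s=\{z\in D:s-h<\delta(z)\le s,\ \pi(z)\in A\}$ into the union of $E_{s+h}$ and the null set $\mathbb R^d\setminus D$. Applying (L) to $\varphi^{-1}$, we get $\mu_d(E_s)\le\mu_d(E_{s+h})$, that is,
$$V_A(s)-V_A(s-h)\le V_A(s+h)-V_A(s).$$
So $V_A$ is midpoint convex. Being finite and monotone, it is convex. □

We can now put
$$\Theta(A)=\lim_{s\downarrow0}\frac{V_A(s)-V_A(0)}{s}. \tag{2}$$
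As a decreasing limit of finite measures, $\Theta$ is a finite measure on $\mathrm{Nor}(K)$. The *support measures* of $K$ are defined as the coefficients in
$$V_A(s)-V_A(0)=\frac1d\sum_{j=1}^d\binom dj s^j\,\Theta_{d-j}(A),\qquad s\ge0 \tag{3}$$
(Schneider, 1993, Sect. 4.2). So $\Theta$ is the measure $\Theta_{d-1}$ which appears in the theorem of Khmaladze and Weil. The proof of that theorem below uses only (2).

Let $\Sigma=\mathbb R\times\mathrm{Nor}(K)$. We write $\Sigma_+$, $\Sigma_-$ and $\Sigma_T$ for the parts of $\Sigma$ where the first coordinate satisfies $t>0$, $t\le0$ and $|t|\le T$, respectively. The magnification map is
$$\tau_\varepsilon:D\to\Sigma,\qquad \tau_\varepsilon(z)=(\delta(z)/\varepsilon,\pi(z)).$$
We compare the following two measures on $\Sigma$, both finite on each $\Sigma_T$:
$$\nu_\varepsilon=\varepsilon^{-1}\mu_d\circ\tau_\varepsilon^{-1},\qquad \nu=\mu_1\otimes\Theta.$$

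**Lemma 2** *For $0<\varepsilon\le\eta$, we have*
$$\nu\le\nu_\varepsilon\le\nu_\eta\ \text{ on }\Sigma_+,\qquad \nu_\eta\le\nu_\varepsilon\le\nu\ \text{ on }\Sigma_-. \tag{4}$$
*In particular, the variation measures $\rho_\varepsilon=|\nu_\varepsilon-\nu|$ satisfy $\rho_\varepsilon\le\rho_\eta$. Moreover, for each $T>0$,*
$$\rho_\varepsilon(\Sigma_T)=\frac{V(\varepsilon T)+V(-\varepsilon T)-2V(0)}{\varepsilon}\le\frac{(V(\varepsilon T)-V(0))^2}{\varepsilon V(0)}, \tag{5}$$
*and the right side is $O(\varepsilon)$ as $\varepsilon\to0$.*

*Proof* For a rectangle $B=(a,b]\times A$,
$$\frac{\nu_\varepsilon(B)}{b-a}=\frac{V_A(\varepsilon b)-V_A(\varepsilon a)}{\varepsilon b-\varepsilon a},\qquad \frac{\nu(B)}{b-a}=\Theta(A).$$
The first quantity is the slope of a chord of the convex function $V_A$, and the second is its right derivative at $0$. The slope of a chord increases when its endpoints move to the right. This gives (4) for rectangles with $a\ge0$ and with $b\le0$, respectively. These rectangles form generating semirings in $\Sigma_+$ and $\Sigma_-$, so (4) extends to all Borel sets.

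Put $s=\varepsilon T$, $\alpha=V(s)-V(0)$, $\beta=V(0)-V(-s)$ and $S=\Theta(\mathrm{Nor}(K))$. By (4),
$$\rho_\varepsilon(\Sigma_T)=\Big(\frac\alpha\varepsilon-TS\Big)+\Big(TS-\frac\beta\varepsilon\Big)=\frac{\alpha-\beta}{\varepsilon}.$$
In particular, $\beta\le\alpha$. Since $\delta$ is convex, $\frac12(K_s+K_{-s})\subset K$, and (BM) yields
$$(V(0)+\alpha)(V(0)-\beta)\le V(0)^2.$$
(This is trivial if $K_{-s}$ is empty.) Hence $V(0)(\alpha-\beta)\le\alpha\beta\le\alpha^2$, which proves (5). Finally, $\alpha=O(\varepsilon)$ by (2). □

## 3 The Poisson limit

Let $\Psi_n$ be a Poisson process on $\mathbb R^d$ with intensity measure $nf_n\mu_d$, where $f_n\ge0$ is locally integrable. Let $\varepsilon=\varepsilon_n>0$ satisfy $n\varepsilon\to1$. Given measurable functions $f_+,f_-:\mathrm{Nor}(K)\to[0,\infty)$, define $f(t,x,u)=f_\pm(x,u)$ on $\Sigma_\pm$. We assume that, for every $T>0$,
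$$e_n(T)=\frac1\varepsilon\int_{\{|\delta|\le\varepsilon T\}}|f_n-f\circ\tau_\varepsilon|\,\mathrm d\mu_d\to0. \tag{6}$$
These are the assumptions (12) and (13) of Khmaladze and Weil (2008), with the inner and outer integrals added together.

Let $\Psi_{n,\varepsilon}$ be the image of $\Psi_n$ under $\tau_\varepsilon$. It is a Poisson process, and we denote its intensity measure by $\Lambda_{n,\varepsilon}$. Let $\Psi$ be a Poisson process on $\Sigma$ with the $\sigma$-finite intensity measure
$$\Lambda(B)=\int_B f\,\mathrm d\nu=\int_{\mathrm{Nor}(K)}\int_{\mathbb R}\mathbf 1_B(t,x,u)f(t,x,u)\,\mathrm dt\,\Theta_{d-1}(\mathrm d(x,u)).$$
We write $d_W(\Psi_{n,\varepsilon},\Psi)$ for the total variation distance between the laws of the restrictions to a Borel set $W\subset\Sigma$. Convergence in *locally total variation* (LTV) means that this distance tends to $0$ for every $W=\Sigma_T$.

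If both intensity measures are finite on $W$, then
$$d_W(\Psi_{n,\varepsilon},\Psi)\le|\Lambda_{n,\varepsilon}-\Lambda|(W). \tag{7}$$
This standard bound (see Reiss, 1993) follows by coupling. Build both processes from a common Poisson process with intensity measure $\Lambda_{n,\varepsilon}\wedge\Lambda$ by adding independent Poisson remainders. The right side of (7) is the expected number of added points.

**Theorem 1** *Let $K$ be a convex body, and let the processes $\Psi_n$ satisfy (6), with $n\varepsilon\to1$.*

*(a) If $W\subset\Sigma_T$ is a Borel set with $\Lambda(W)<\infty$, then $d_W(\Psi_{n,\varepsilon},\Psi)\to0$.*

*(b) $\Psi_{n,\varepsilon}$ converges to $\Psi$ in LTV if and only if*
$$\int_{\mathrm{Nor}(K)}f_-\,\mathrm d\Theta_{d-1}<\infty. \tag{8}$$

*Proof* Fix $T>0$, choose $m$ with $e_m(T)<\infty$, and put $\eta=\varepsilon_m$. Since $f_m$ is locally integrable,
$$\int_{\Sigma_T}f\,\mathrm d\nu_\eta<\infty. \tag{9}$$

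(a) By (9) and $\rho_\eta\le\nu_\eta+\nu$, the function $f$ is $\rho_\eta$-integrable on $W$. For $\varepsilon\le\eta$ and $M>0$, Lemma 2 gives
$$\int_Wf\,\mathrm d\rho_\varepsilon\le M\rho_\varepsilon(\Sigma_T)+\int_{W\cap\{f>M\}}f\,\mathrm d\rho_\eta.$$
Letting $\varepsilon\to0$ and then $M\to\infty$, we see that the left side tends to $0$.

The measures $(n\varepsilon)^{-1}\Lambda_{n,\varepsilon}$ and $f\nu_\varepsilon$ are the images under $\tau_\varepsilon$ of $\varepsilon^{-1}f_n\mu_d$ and $\varepsilon^{-1}(f\circ\tau_\varepsilon)\mu_d$. The variation of their difference on $\Sigma_T$ is therefore at most $e_n(T)$. By the triangle inequality,
$$|\Lambda_{n,\varepsilon}-\Lambda|(W)\le n\varepsilon\Big(e_n(T)+\int_Wf\,\mathrm d\rho_\varepsilon\Big)+|n\varepsilon-1|\,\Lambda(W)\to0. \tag{10}$$
Now (7) proves (a).

(b) By (4) and (9), $\Lambda(\Sigma_T\cap\Sigma_+)$ is always finite. So (8) is equivalent to $\Lambda(\Sigma_T)<\infty$, and in this case (a) applies to $W=\Sigma_T$. If (8) fails, then almost surely $\Psi$ has infinitely many points in $\Sigma_T$, while $\Psi_{n,\varepsilon}$ has finitely many. The distance is then $1$ for all $n$. □

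Theorem 2 of Khmaladze and Weil (2008) asserts LTV convergence without listing (8). The finiteness of this integral is stated there, after formula (15), as a consequence of the other assumptions, and it is used in the proof. The following example shows that it has to be assumed.

*Example* Let $K=[0,1]^2$, and let $r(x)$ be the distance from $x\in\partial K$ to the nearest vertex. Take $f_+=0$ and $f_-(x,u)=1/r(x)$, with value $0$ at the vertices. Put $f_n=f\circ\tau_1$ on $D$ and $f_n=0$ elsewhere. The points of $K\cap D$ which project to $x$ form a segment of length $r(x)$ perpendicular to the side, so $\int f_n\,\mathrm d\mu_2=4$. Also $e_n(T)=0$, so all assumptions of Theorem 1 hold. However, $\Theta$ is arc length on the sides, and the integral in (8) diverges.

For the process of the Introduction, (8) is automatic, and the proof also gives a rate.

**Corollary 1** *Let $f_n=c_-$ on $K$ and $f_n=c_+$ outside $K$, with constants $c_\pm\ge0$, and take $f_\pm=c_\pm$. If $n\varepsilon\to1$, then $\Psi_{n,\varepsilon}$ converges to $\Psi$ in LTV. For $\varepsilon=1/n$ and fixed $T$,*
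$$d_{\Sigma_T}(\Psi_{n,\varepsilon},\Psi)\le\max(c_+,c_-)\,\frac{n\,(V(T/n)-V(0))^2}{V(0)}=O(1/n).$$

*Proof* Here $e_n(T)=0$. Use Theorem 1 for the first assertion, and (5), (7) and (10) for the second. □

## 4 Unbounded subgraphs

Perturbations of $K$ can be described by measurable functions $g:\mathrm{Nor}(K)\to\mathbb R$, through their *subgraphs*
$$G=\{(t,x,u)\in\Sigma:-g^-(x,u)\le t\le g^+(x,u)\},$$
where $g^+$ and $g^-$ are the positive and negative parts of $g$. The next result contains Theorem 3 of Khmaladze and Weil (2008). For $g^-$ it needs only a first moment. We use the outer expansion (3) here because the hypothesis is stated in terms of its coefficients.

**Theorem 2** *In addition to the assumptions of Theorem 1, suppose that*
$$c=\sup_n\,\sup_{z\in D}|f_n(z)-f(\tau_1(z))|<\infty$$
*and that*
$$\int(1+f_-)\,g^-\,\mathrm d\Theta_{d-1}<\infty,\qquad \int(1+f_+)(g^+)^j\,\mathrm d\Theta_{d-j}<\infty,\quad j=1,\dots,d.$$
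*Then $d_G(\Psi_{n,\varepsilon},\Psi)\to0$.*

*Proof* Let $\bar\nu$ be the measure equal to $\nu_1$ on $\Sigma_+$ and to $\nu$ on $\Sigma_-$. By (4), it dominates $\nu$ and every $\nu_\varepsilon$ with $\varepsilon\le1$. According to (3), on $\Sigma_+$ we have
$$\nu_1=\sum_{j=1}^d\binom{d-1}{j-1}t^{j-1}\,\mathrm dt\otimes\Theta_{d-j}.$$
The moment conditions therefore say that $1+f$ is $\bar\nu$-integrable on $G$.

For all large $n$, both $\Lambda_{n,\varepsilon}$ and $\Lambda$ are bounded by $2(c+f)\bar\nu$. Their masses on $G\setminus\Sigma_T$ thus tend to $0$ as $T\to\infty$, uniformly in these $n$. For fixed $T$, (10) applies to $W=G\cap\Sigma_T$. Hence $|\Lambda_{n,\varepsilon}-\Lambda|(G)\to0$, and (7) completes the proof. □
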